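# Exact Recovery of an Arbitrary Graph from Unlabeled Noisy Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph trace reconstruction, the task of learning an $n$-vertex graph up to isomorphism from independent noisy copies with shuffled vertices. For arbitrary graphs and edge deletion probability $1/2$, McGregor and Sengupta placed the sample complexity between $e^{\Omega(n)}$ and $e^{O(n^2)}$, and conjectured that the upper bound is tight. We show that the answer is $e^{\Theta(n\log n)}$ at every fixed noise level. For deletion probability at most $1/4$, it lies between $C^{-n}n!$ and $4n^2\,n!$. Over the class of graphs with at most $n(\log n)^{2-\varepsilon}$ edges or non-edges, it is $(n!)^{1+o(1)}$ whatever the noise. This last result rests on a new bound on the size of the subgraphs whose counts determine a graph. That bound also proves Harary's edge reconstruction conjecture for graphs with at least $Cn\log\log n$ edges, where Müller's theorem requires about $n\log_2 n$.

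## 1 Introduction

In *graph trace reconstruction*, a learner must identify an unknown graph from noisy copies, called traces, whose vertex names have been erased. The question arises when one network is measured repeatedly and no vertex correspondence links the measurements. Wiring diagrams from different animals of one species can be modeled in this way, as can separately anonymized snapshots of a social network. In learning theory, the problem is a graph analogue of string trace reconstruction [3] and a discrete instance of estimation under a group action [2].

A natural strategy is to align the traces and average them [9]. For a uniformly random graph, $O(\log n)$ traces then suffice [14]. For an arbitrary graph, reliable alignment may be impossible, and far less is known. McGregor and Sengupta [14] proved that $e^{\Omega(n)}$ traces are necessary. They noted that $e^{O(n^2)}$ suffice, since one trace is then likely to be intact. They conjectured that $e^{\Omega(n^2)}$ are necessary and left the gap as an open problem.

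We close this gap and disprove the conjecture. Our necessary condition is that the number of traces be at least $n!$, up to a factor exponential in $n$. Our sufficient conditions show that a power of $n!$ is always enough. The power is one in two settings: for all graphs when edges are deleted with probability at most $1/4$, and for sparse graphs and their complements at every noise level.

The proofs use three ideas. For necessity, we construct two graphs that differ only through the sign of a permutation of long paths, so that any subgraph revealing the difference covers almost all vertices. For sufficiency under deletions, we recursively build an estimator of a function on sets whose second moment is bounded by the function's squared Euclidean norm. For sparse graphs, we separate any two of them by a polynomial of degree $o(n\log n)$ in the adjacency variables.

Section 2 gives the model, earlier work and our results. Section 3 proves the necessary condition and Section 4 the sufficient ones. Two technical lemmas are proved in the appendices.

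## 2 Mathematical description of the problem

We first describe the combinatorial question behind the problem, then the statistical model, and then our results.

### 2.1 Determining a graph from subgraph counts

We identify a graph on $[n]=\{1,\dots,n\}$ with its edge set, and also with the indicator vector of that set. Thus $|G|$ is the number of edges. We write $\pi G$ for the relabeling of $G$ by $\pi\in S_n$, and $\mathrm{sub}(F,G)$ for the number of subsets of $G$ isomorphic to $F$. If $\mathrm{Aut}(F)\le S_n$ is the automorphism group of $F$, then
$$\#\{\pi: F\subseteq \pi G\}=|\mathrm{Aut}(F)|\,\mathrm{sub}(F,G).\tag{1}$$

How large must $k$ be for the counts $\mathrm{sub}(F,G)$ with $|F|\le k$ to determine $G$? Harary's edge reconstruction conjecture [8] states that a graph with $m\ge4$ edges is determined by the multiset of its unlabeled subgraphs with $m-1$ edges. By Kelly's lemma (see [4]), this multiset determines all counts with $|F|<m$.

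Lovász [11] proved the conjecture for $m>\frac12\binom n2$, and Müller [15] for $2^{m-1}>n!$. The same method shows that $k=O(n\log n)$ always suffices [1]. Better bounds are known under conditions on the maximum degree [4] and for Hamiltonian graphs [17]. To our knowledge, $n\log n$ has remained the best order for a condition on $n$ and $m$ alone. In the opposite direction, Nýdl [16] constructed non-isomorphic graphs with the same induced subgraph counts on any fixed fraction, less than one, of the vertices.

### 2.2 The trace model

Fix $0\le p_0<p_1<1$. A *trace* of $G$ is generated in two steps. First, set $X=\pi G$ for a uniform, unobserved $\pi\in S_n$. Then include each pair independently in the trace $Y$, with probability $p_1$ if it belongs to $X$ and $p_0$ otherwise.

The *deletion model* has $p_0=0$ and deletion probability $q=1-p_1$. The *flip model* has $p_0=1-p_1$. We write $\mathbb E_G$ for expectation over a trace of $G$, and $\mathbb E[\,\cdot\mid X]$ for expectation over the noise alone.

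For a class $\mathcal C$ of graphs on $[n]$, let $N(\mathcal C)$ be the least number of independent traces from which some estimator recovers every $G\in\mathcal C$, up to isomorphism, with probability at least $2/3$. Let $N(n)$ be this number for the class of all graphs.

The deletion and flip models come from [14], following work on vertex deletions [13]. The lower bound in [14] compares an $n$-cycle with two cycles of half the length. The conjecture there is that $N(n)=e^{\Omega(n^2)}$ for $q=1/2$.

The problem is also related to *noisy population recovery* [7, 18], where a distribution on binary strings is learned from noisy samples. We use the following theorem of De, Saks and Tang [6]. For any fixed flip probability below $1/2$, a distribution on $\{0,1\}^M$ with at most $R$ atoms can be learned from $(MR/\eta)^{O(1)}$ noisy samples, in the sense that with probability at least $2/3$ the mass of every string is estimated within $\eta$.

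### 2.3 A reminder on notation and the Hellinger distance

Logarithms are natural unless a base is shown. Asymptotic notation refers to $n\to\infty$ with the noise fixed.

For distributions $P,Q$, let $h^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use two standard facts:

- **(H1)** A test that is correct with probability at least $2/3$ under both $P$ and $Q$ needs at least $1/(9h^2)$ samples.
- **(H2)** The probability that $N$ samples from $P$ are at least as likely under $Q$ is at most $e^{-Nh^2/2}$.

### 2.4 Main results

#### 2.4.1 Impossibility result

**Theorem 2.1.** *Fix $0\le p_0<p_1<1$. There is a constant $C$ such that, for all large $n$, some two non-isomorphic graphs with at most $n$ non-edges each cannot be distinguished with probability $2/3$ from fewer than $C^{-n}n!$ traces. If $p_0>0$, the same holds for two graphs with at most $n$ edges each.*

The noise affects only $C$. An arbitrarily small fixed deletion probability already forces the factor $n!$.

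#### 2.4.2 Possibility results

**Theorem 2.2.** *Let $n\ge2$.*

1. *In the deletion model with $q\le1/4$, we have $N(n)\le4n^2\,n!$.*
2. *In the deletion model with $q\le1/2$, we have $N(n)\le4n^2\,(n!)^2$.*
3. *For any fixed $0\le p_0<p_1<1$, we have $N(n)\le(n!)^{O(1)}$.*

Part 1 requires a new estimator. Part 2 turns the inclusion–exclusion argument of Lovász and Müller into a statistic, and part 3 is a direct application of [6]. Together with Theorem 2.1, they answer the question of [14].

**Corollary 2.3.** *At every fixed noise level, $\log N(n)=\Theta(n\log n)$. In the deletion model with $0<q\le1/4$, we have $\log N(n)=n\log n+O(n)$.*

For sparse graphs we can find the leading constant at every noise level. The main step is combinatorial.

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. If $G$ and $H$ are non-isomorphic graphs on $n\ge3$ vertices with at most $m$ edges each, then $\mathrm{sub}(F,G)\ne\mathrm{sub}(F,H)$ for some $F$ with*
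$$|F|\le C\big(\sqrt{nm}+n\log\log n\big).$$

**Theorem 2.5.** *Fix $\varepsilon\in(0,1)$ and $0\le p_0<p_1<1$. Let $\mathcal S_n$ consist of the graphs with at most $n(\log n)^{2-\varepsilon}$ edges, together with their complements. Then $N(\mathcal S_n)=(n!)^{1+o(1)}$.*

The bound in Theorem 2.4 is below $m$ once $m$ is a large enough multiple of $n\log\log n$. Kelly's lemma therefore gives the following.

**Corollary 2.6.** *There is an absolute constant $C$ such that every graph with $n\ge3$ vertices and at least $Cn\log\log n$ edges is edge-reconstructible.*

### 2.5 Discussion and future directions

**How the bounds compare.** The order of $\log N(n)$ is determined in all cases. Its leading constant is determined for deletions with $q\le1/4$, and on $\mathcal S_n$ for any noise. We do not determine that constant for arbitrary graphs under other noise. At $q=1/2$, our bounds place it between $1$ and $2$.

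**Scope of the results.** The model of [14] also allows each vertex to survive only with probability $p_v$. For fixed $p_v>0$, Corollary 2.3 and Theorem 2.5 are unchanged. Vertex deletions can be simulated, and discarding incomplete traces costs a factor $O(p_v^{-n})$. Our results concern sample size only, and the estimators use exhaustive search.

**Open directions.** We expect $N(n)=(n!)^{1+o(1)}$ at every noise level. Any proof must improve on Müller's bound. Indeed, two $m$-edge graphs violating Harary's conjecture have the same deletion traces in law unless no edge is deleted, so they require $\Omega((1-q)^{-m})$ traces. It would also be interesting to replace the bound in Theorem 2.4 by $O(n)$.

## 3 Impossibility result

We construct the two graphs in Section 3.1 and compare their traces in Section 3.2. Throughout, $q\in(0,1)$ is fixed and $n$ is large.

### 3.1 Preliminaries: two graphs with many equal subgraph counts

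Let $K$ be the largest integer with $(4/q)^{K+1}\le n^{1/10}$, and let $L=\lfloor n/(K+1)\rfloor$. Then $K=\Theta(\log n)$ and $2^{K+1}\le n^{1/20}$.

We attach long paths to a small graph with alternating symmetry. The use of long paths is in the spirit of Nýdl [16], and graphs of this size with alternating symmetry were studied by Liebeck [10].

For $1\le r\le K$, let $[i_1,\dots,i_r]$ denote a sequence of distinct elements of $\{1,\dots,K\}$, taken up to *even* reordering. We call $r$ its level. Let $D$ be the graph on these classes that joins each $[i_1,\dots,i_r]$ to each $[i_1,\dots,i_r,i_{r+1}]$. It has fewer than $2^{K+1}$ vertices, all of degree between $2$ and $K$. Level $K$ consists of two vertices, $z_+$ and $z_-$. The group $S_K$ acts on $D$ by automorphisms, and every transposition exchanges $z_+$ and $z_-$.

Form $G_\pm$ from $D$ as follows:

- attach a pendant path with $L+i$ edges to each level-one vertex $[i]$;
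- attach one pendant edge, the *marker*, to $z_\pm$;
- add isolated vertices to reach $n$ vertices.

Each of the two graphs has at most $n$ edges and at least $n/(2K)$ isolated vertices.

**Proposition 3.1.** *The graphs $G_+$ and $G_-$ are not isomorphic, and $\mathrm{sub}(F,G_+)=\mathrm{sub}(F,G_-)$ whenever $|F|<(K-1)L$.*

*Proof.* Both graphs have $2$-core $D$, and the pendant paths and the marker have distinct lengths. An isomorphism would thus restrict to an automorphism of $D$ that fixes every $[i]$ and sends $z_+$ to $z_-$. We show that an automorphism fixing every $[i]$ is the identity.

It preserves levels, since level $r$ is at distance $r-1$ from level one. For $r\ge3$, it preserves the set of entries of each vertex, since these are exactly the $i$ for which $[i]$ is at distance $r-1$. It fixes $[i,j]$, because the only level-one neighbor of this vertex is $[i]$, and the entry sets of its level-three neighbors intersect in $\{i,j\}$. Finally, $[i_1,\dots,i_{r+1}]$ is the only neighbor of $[i_1,\dots,i_r]$ with its entry set. By induction, every vertex is fixed.

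For the counts, first consider connected subgraphs, ignoring isolated vertices. Those that avoid the marker are common to both graphs. One that contains the marker meets each pendant path in an initial segment, possibly empty. If it has fewer than $(K-1)L$ edges, at least two segments have fewer than $L$ edges. Let $i<j$ be the first two such indices. Apply the transposition $(i\,j)$ inside $D$, exchange the two segments, and move the marker. The result is an isomorphic subgraph of the other graph, and the same rule undoes the operation. Hence the connected counts agree.

The remaining counts follow from the standard relations with homomorphism numbers [12, Chapter 5]. A subgraph count is a linear combination of homomorphism numbers of graphs with no more edges. These multiply over components, and for a connected graph they are linear combinations of connected subgraph counts with no more edges. ∎

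**Lemma 3.2.** *If $F\subseteq G_\pm$ and $|F|\ge(K-1)L$, then $|\mathrm{Aut}(F)|\le e^{O(n)}$.*

*Proof.* The path edges form a forest, so $F$ has at most $n-(K-1)L+|D|+1=O(n/\log n)$ components on $[n]$. An automorphism is specified by the image of one root per component and then, exploring from the roots, by a bijection of each neighborhood. Therefore
$$|\mathrm{Aut}(F)|\le n^{O(n/\log n)}\prod_v\deg_F(v)!\le e^{O(n)}\,2^n\,\big((K+1)!\big)^{2^{K+1}}=e^{O(n)}.\qquad∎$$

Let $\mathbb Q$ be the law of the Erdős–Rényi graph with edge probability $q$. The union of this graph with a uniformly relabeled copy of $G_\pm$ has density
$$\Lambda_\pm(y)=\frac1{n!}\sum_\pi\prod_{e\in\pi G_\pm}\frac{y_e}{q}$$
with respect to $\mathbb Q$. The next lemma, proved in Appendix A, shows that this density is rarely very small.

**Lemma 3.3.** $\mathbb Q(\Lambda_+<8^{-n})\le4^n\exp(-qn^{4/3}/8)$.

### 3.2 Proof of Theorem 2.1

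First consider the deletion model, with the complements of $G_+$ and $G_-$ as inputs. The complement of a trace then has density $\Lambda_\pm$.

Put $\chi_e=(y_e-q)/\sqrt{q(1-q)}$ and $\theta=\sqrt{(1-q)/q}$, so that $y_e/q=1+\theta\chi_e$. The products $\prod_{e\in F}\chi_e$ are orthonormal under $\mathbb Q$. By (1), the coefficient of such a product in $\Lambda_\pm$ is
$$\theta^{|F|}\,|\mathrm{Aut}(F)|\,\mathrm{sub}(F,G_\pm)/n!.$$
The isomorphism class of $F$ has $n!/|\mathrm{Aut}(F)|$ members. Summing over classes gives
$$\mathbb E_{\mathbb Q}(\Lambda_+-\Lambda_-)^2=\frac1{n!}\sum_{[F]}\theta^{2|F|}\,|\mathrm{Aut}(F)|\,\big(\mathrm{sub}(F,G_+)-\mathrm{sub}(F,G_-)\big)^2.$$
By Proposition 3.1 and Lemma 3.2, every nonzero term has $\theta^{2|F|}|\mathrm{Aut}(F)|\le e^{O(n)}$. Also $\sum_{[F]}\mathrm{sub}(F,G_\pm)\le2^n$. The right-hand side is thus at most $e^{O(n)}/n!$.

On the event $\Lambda_+\ge8^{-n}$, we have $(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2\le8^n(\Lambda_+-\Lambda_-)^2$. Elsewhere we use $\Lambda_\pm\le q^{-n}$. Lemma 3.3 yields
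$$h^2\le 8^n\,\frac{e^{O(n)}}{n!}+q^{-n}4^ne^{-qn^{4/3}/8}\le\frac{e^{O(n)}}{n!},$$
and (H1) gives the lower bound.

For general noise, take $q=(1-p_1)/(1-p_0)$. Adding each absent pair to a deletion trace with probability $p_0$ produces a $(p_0,p_1)$ trace, so the lower bound carries over. If $p_0>0$, apply this result to the parameters $(1-p_1,1-p_0)$ and complement all graphs and traces. This gives the statement for graphs with at most $n$ edges. ∎

## 4 Possibility results

We first reduce reconstruction to finding a suitable statistic for each pair of graphs. We then construct these statistics.

### 4.1 Preliminaries: maximum likelihood and an estimator for thinned sets

**Lemma 4.1.** *Let $n\ge2$. Suppose that for every non-isomorphic pair $G,H\in\mathcal C$ there is a function $T$ of one trace with*
$$|\mathbb E_GT-\mathbb E_HT|\ge1,\qquad \mathbb E_GT^2\le V,\qquad\mathbb E_HT^2\le V.$$
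*Then $N(\mathcal C)\le\lceil4n^2V\rceil$.*

*Proof.* Let $P,Q$ be the two trace distributions. By Cauchy–Schwarz,
$$1\le h^2\sum_yT(y)^2\big(\sqrt{P(y)}+\sqrt{Q(y)}\big)^2\le4Vh^2.$$
By (H2) and a union bound, maximum likelihood over $\mathcal C$ fails with probability at most $2^{\binom n2}e^{-n^2/2}<1/3$. ∎

The next proposition is the source of the sharp bound. Its second-moment estimate also covers sets of size less than $m$, because the induction needs them.

**Proposition 4.2.** *Let $E$ be a finite set, $m$ an integer, and $c$ a real function on the $m$-subsets of $E$. Put $\|c\|^2=\sum_Xc(X)^2$. Given $X\subseteq E$, let $Y$ retain each element of $X$ independently with probability $3/4$. There is a function $T$ of $Y$ such that*
$$\mathbb E[T\mid X]=\begin{cases}c(X)&\text{if }|X|=m,\\0&\text{if }|X|>m,\end{cases}$$
*and, for every $X\subseteq E$,*
$$\mathbb E[T^2\mid X]\le(3/4)^{|X|-m}\|c\|^2.$$

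*Proof.* We use induction on $|E|$. If there are no $m$-subsets, take $T=0$. If $E=\emptyset$ and $m=0$, take $T=c(\emptyset)$.

Otherwise fix $e\in E$. On subsets of $E\setminus\{e\}$, define $c_0(A)=c(A)$ for $|A|=m$, and $c_1(A)=c(A\cup\{e\})$ for $|A|=m-1$. Let $T_0,T_1$ be the corresponding estimators, evaluated at $Y\setminus\{e\}$. Set $a=\|c_0\|$ and $b=\|c_1\|$, so that $\|c\|^2=a^2+b^2$.

Choose $\alpha\in[0,1]$ with $(1-\alpha)b=\min(b,a/\sqrt3)$, and define
$$T=T_1+\xi\,\big(T_0-(1-\alpha)T_1\big),\qquad \xi=\begin{cases}1&\text{if }e\notin Y,\\-1/3&\text{if }e\in Y.\end{cases}$$
Fix $X$ and write $w=(3/4)^{|X|-m}$.

*Case $e\notin X$.* Here $T=T_0+\alpha T_1$. If $|X|\ge m$, then $T_1$ has mean zero, so $T$ has the required mean. By the triangle inequality in $L^2$,
$$\mathbb E[T^2\mid X]\le w\Big(a+\tfrac{\sqrt3}{2}\alpha b\Big)^2.$$
If $\alpha b=0$, this equals $wa^2$. Otherwise $\alpha b=b-a/\sqrt3$, and it equals
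$$w\Big(\tfrac12a+\tfrac{\sqrt3}2b\Big)^2\le w(a^2+b^2).$$

*Case $e\in X$.* Now $\xi$ has mean $0$ and second moment $1/3$, and is independent of $(T_0,T_1)$. So $T$ has the same mean as $T_1$, as required. The induction hypothesis for $X\setminus\{e\}$ gives
$$\mathbb E[T^2\mid X]\le w\Big[b^2+\tfrac13\Big(\tfrac2{\sqrt3}a+(1-\alpha)b\Big)^2\Big]\le w(b^2+a^2).\qquad∎$$

### 4.2 Proof of Theorem 2.2

For parts 1 and 2, let $G,H$ be non-isomorphic with $m=|G|\le|H|$. Let $\mathcal G$ be the set of distinct relabelings of $G$.

*Part 1.* By deleting further edges, we may assume $q=1/4$. Apply Proposition 4.2 to the set of all pairs, with $c$ the indicator of $\mathcal G$. Then $\mathbb E_GT=1$ and $\mathbb E_HT=0$, and both second moments are at most $|\mathcal G|\le n!$. Lemma 4.1 concludes.

*Part 2.* Assume likewise that $q=1/2$, and put
$$T(Y)=\sum_{A\in\mathcal G}(-1)^{|Y\setminus A|}.$$
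Given $X$, the term indexed by $A$ has mean $1$ if $X\subseteq A$ and $0$ otherwise. Hence $\mathbb E_GT=1$ and $\mathbb E_HT=0$. Since $|T|\le n!$, Lemma 4.1 applies with $V=(n!)^2$.

*Part 3.* Replace each observed bit $y_e$ independently by a bit with mean $\frac12+\frac12\big(y_e-\frac{p_0+p_1}2\big)$. This gives the flip model with flip probability $\frac12-\frac{p_1-p_0}4$. The law of $X$ has at most $n!$ atoms, each of mass at least $1/n!$. Apply the theorem of [6] with $\eta=1/(3\,n!)$ and return a string of largest estimated mass. When the estimates are accurate, this string is a relabeling of the unknown graph. ∎

### 4.3 Proof of Theorem 2.4

We build a polynomial $P$ in the adjacency variables $x_e$, starting from $P=1$. A *survivor* is a relabeling of $G$ or $H$ at which $P\ne0$. To *impose* a polynomial is to multiply $P$ by it, and the *cost* is its degree. We always keep at least one survivor.

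Suppose that we reach a state in which all survivors are isomorphic. Then exactly one of $\sum_\pi P(\pi G)^2$ and $\sum_\pi P(\pi H)^2$ is zero. Expanding $P^2$ into monomials and using (1) gives a distinguishing count with at most $2\deg P$ edges. It therefore suffices to bound the total cost of reaching such a state.

We use the familiar *halving* argument. Given $M$ distinct binary strings, some product of at most $\log_2M$ literals $x_e$ or $1-x_e$ equals one on exactly one of them. To find it, repeatedly choose a coordinate on which the remaining strings differ, and keep a less frequent value.

Halving all relabelings costs at most $\log_2(2\,n!)$. We may thus assume that $n$ is large and $m\le n(\log_2n)^2/100$. Put
$$t=\big\lceil\sqrt{m/n}+2\log_2\log_2n\big\rceil.$$
Then $m/t\le nt$, $2^t\ge(\log_2n)^2$ and $2^{2t}\le n$. We show in three steps that a total cost of $O(nt)$ suffices.

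**Step 1: fixing the vertices of high degree.** The degrees in $G$ and $H$ sum to at most $4m$, and $\sum_j2^j\mathbf 1\{d>2^j\}\le2d$. Hence some power of two $\Delta\in[2^{3t},2^{4t})$ is exceeded by the degrees of at most $8m/(t\Delta)$ vertices of the two graphs. Call these vertices *hubs*.

Choose a survivor with the most hubs, and let $S$ be its hub set. For each of its hubs, impose the product of $\Delta+1$ incident edge variables. The cost is at most $16m/t$. By maximality, every survivor now has hub set exactly $S$.

**Step 2: fixing the large components.** A *piece* is a connected component of the graph with its hubs removed. Its *weight* is the number of edges that meet it, including edges to hubs. The weights in $G$ and $H$ sum to at most $2m$. As above, some power of two $\ell\in[2^t,2^{2t})$ is exceeded by the weights of at most $4m/(t\ell)$ pieces. Call these pieces *heavy* and the others *light*.

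Choose a survivor with the most vertices in heavy pieces, and let $W$ be the set of these vertices. For each of its heavy pieces, impose the edge variables of a spanning tree and of $\ell+1$ edges meeting the piece. The cost is at most $n+8m/t$. In every remaining survivor, each imposed tree lies in a heavy piece. By maximality, $W$ is exactly the union of its heavy pieces.

We now count embeddings along these trees, as in the work of Caunter and Nash-Williams (see [4]) and Pyber [17]. The graph that a survivor induces on $S\cup W$ is determined by the choice of $G$ or $H$ and by the original vertices carrying these labels. There are at most $n$ choices for each hub or tree root, and at most $\Delta$ for each other tree vertex. So there are at most
$$2\,n^{|S|+4m/(t\ell)}\Delta^n$$
such induced graphs. The logarithm of this number is $O(nt)$. By halving, at cost $O(nt)$, we make all survivors agree on $S\cup W$.

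**Step 3: fixing the numbers of small components.** The light pieces partition $U=[n]\setminus(S\cup W)$. The *type* of a light piece is the piece together with its edges to $S$, up to isomorphisms that fix each hub. Let $v(\tau)$ be the number of non-hub vertices of a type $\tau$. Let $r_\tau(x)$ be the number of light pieces of type $\tau$ in a survivor $x$.

Survivors with the same vector $(r_\tau)_\tau$ are isomorphic. Let $\mathcal V$ be the set of these vectors over the current survivors. Our aim is to reach $|\mathcal V|=1$. Call $\tau$ *active* if $r_\tau$ is not constant on $\mathcal V$, and put $R=2^{5t}\ge\ell^2\log^2n$. The following lemma is proved in Appendix B.

**Lemma 4.3.** *On the current survivors:*

1. *Each $r_\tau$ agrees with a polynomial of degree at most $\ell$.*
2. *If a hub is adjacent to at least one and at most $R$ active types, then for one of these types, $r_\tau$ agrees with a polynomial of degree $O(v(\tau)t)$.*

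While $|\mathcal V|>1$, we make one of two moves. Each move shrinks $\mathcal V$ and leaves it nonempty.

*First move.* If part 2 of the lemma applies to some hub, take the type $\tau$ that it provides. Let $\rho$ be the largest value of $r_\tau$, and impose $\prod_{j=0}^{\rho-1}(r_\tau-j)$. The cost is $O(\rho\,v(\tau)t)$. From then on, $\tau$ is inactive and every survivor has $\rho$ pieces of this type. These pieces are disjoint in any final survivor, so the quantities $\rho\,v(\tau)$ sum to at most $n$. All first moves together cost $O(nt)$.

*Second move.* Otherwise, let $A$ be the number of active types and $J$ the set of hubs adjacent to an active type. Each hub in $J$ is adjacent to more than $R$ active types, and each type to at most $\ell$ hubs. Thus $|J|\le A\ell/R$.

Hubs and pieces are defined without reference to labels. So for active $\tau$, the value $r_\tau(x)$ depends only on the choice of $G$ or $H$ and on the original vertices carrying the labels in $J$. Writing $\phi=\log(|\mathcal V|/2)$, we obtain
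$$\phi\le\frac{A\ell\log n}{R}\le\frac{A}{\ell\log n}.\tag{2}$$
The same reasoning gives $\phi\le|S|\log n$ at all times.

Since $\sum_\tau r_\tau\le n$, some active $r_\tau$ has average at most $n/A$ over $\mathcal V$. By Markov's inequality, it is at most $2n/A$ on at least half of $\mathcal V$. It therefore takes some integer value $j$ on a fraction at least
$$\frac1{2(2n/A+1)}\ge\frac16\min\Big(1,\frac An\Big)$$
of $\mathcal V$. Impose $r_\tau-j$, at cost at most $\ell$. This lowers $\phi$ by at least $\frac16\min(1,A/n)$.

It remains to count the second moves. There are $O(1+|S|\log n)$ of them with $A\ge n$. Their total cost is $O(nt)$, because $\ell\le n$, $\ell\log n\le\Delta$ and $|S|\Delta\le8nt$.

When $A<n$ and $|\mathcal V|\ge3$, inequality (2) shows that the move multiplies $\phi$ by at most $\exp(-\ell\log n/(6n))$. Before any such move, $\log(3/2)\le\phi\le n\log n$. Since $\phi$ never increases, there are $O(1+n/\ell)$ such moves. At most one further move has $|\mathcal V|=2$. Together these cost $O(n)$.

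The three steps cost $O(nt)=O(\sqrt{nm}+n\log\log n)$, which proves the theorem. ∎

### 4.4 Proof of Theorem 2.5

The lower bound follows from Theorem 2.1. For the upper bound, put
$$m=\lfloor n(\log n)^{2-\varepsilon}\rfloor,\qquad B=\frac1{p_1-p_0},\qquad \hat x_e=B(y_e-p_0).$$
Given $X$, the variables $\hat x_e$ are independent with means $x_e$. Both $|\hat x_e|$ and $|1-\hat x_e|$ are at most $B$.

Suppose that $G,H$ are non-isomorphic with at most $m$ edges each. Theorem 2.4 gives a distinguishing graph $F$ with at most $k=\lceil C'n(\log n)^{1-\varepsilon/2}\rceil$ edges, for a constant $C'$. Define
$$T=\sum_{F'\cong F}\ \prod_{e\in F'}\hat x_e.$$
Its two means are the distinct integers $\mathrm{sub}(F,G)$ and $\mathrm{sub}(F,H)$.

In the expansion of $\mathbb E[T^2\mid X]$, a pair $(F',F'')$ contributes at most $B^{2k}$, and contributes zero unless $F'\triangle F''\subseteq X$. There are at most $n!$ choices of $F'$. Then $F''$ is determined by a subset of $X$ of size at most $2k$. For large $n$, it follows that
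$$\mathbb E[T^2\mid X]\le n!\,\Big(\frac{eBm}{2k}\Big)^{2k}=n!\,e^{o(n\log n)}.$$

If both graphs have at most $m$ non-edges, apply the same argument to their complements, using $1-\hat x_e$. In the remaining case the edge counts differ, and we take $T=\sum_e\hat x_e$, which is bounded by $Bn^2$. Lemma 4.1 completes the proof. ∎

## Appendix A. Proof of Lemma 3.3

Suppose that in $y$, any two disjoint vertex sets of size at least $n^{2/3}$ have edge density at least $q/2$ between them. By Chernoff's bound and a union bound, this fails with probability at most $4^n\exp(-qn^{4/3}/8)$. We count embeddings of $G_+$ in such a $y$ by the greedy method of [5].

List the non-isolated vertices of $G_+$ as $w_1,\dots,w_v$: first those of $D$, then the leaf of the marker, then the path vertices by increasing distance from $D$. Adjacent vertices are at most $n^{1/10}$ apart in this list. All degrees are at most $K+1$, and $n-v\ge n/(2K)$.

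Suppose that $w_1,\dots,w_i$ have been embedded. For $j>i$, let $d_j$ be the number of embedded neighbors of $w_j$. Let $U_j$ be the set of unused vertices of $y$ adjacent to the images of all these neighbors. We maintain
$$|U_j|\ge(q/4)^{d_j}(n-j)+(j-i).\tag{3}$$
This holds for $i=0$. By the choice of $K$, the first term on the right is always at least $n^{4/5}$.

We map $w_{i+1}$ to a vertex $u\in U_{i+1}$ that has at least $(q/3)|U_j|$ neighbors in $U_j$ for every later neighbor $w_j$ of $w_{i+1}$. Each such $j$ excludes fewer than $\lceil n^{2/3}\rceil$ vertices. Otherwise, a set $Z$ of exactly that many excluded vertices would have density below $q/2$ to $U_j\setminus Z$. The number of admissible $u$ is therefore at least
$$\tfrac12|U_{i+1}|\ge\tfrac12(q/4)^{d_{i+1}}(n-i).$$

Any admissible choice preserves (3). If $w_j$ is not adjacent to $w_{i+1}$, then $U_j$ loses at most one vertex. If it is adjacent, the new set has size at least
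$$(q/3)(q/4)^{d_j}(n-j)\ge(q/4)^{d_j+1}(n-j)+n^{1/10}.$$

Multiplying the numbers of choices gives at least $2^{-v}(q/4)^{|G_+|}\,n!/(n-v)!$ embeddings. Each extends to $(n-v)!$ permutations. Hence $\Lambda_+(y)\ge2^{-v}4^{-|G_+|}\ge8^{-n}$. ∎

## Appendix B. Proof of Lemma 4.3

*Part 1.* Let $\sigma$ range over all possible types of weight at most $\ell$. Let $c_\sigma(x)$ count the subgraphs of $x$ of type $\sigma$ whose non-hub vertices lie in $U$. This is a polynomial of degree at most $\ell$.

The non-hub part of each counted subgraph is connected, so it lies in one light piece. Either the subgraph is that whole piece with its edges to $S$, or the piece has larger weight. On survivors, $c_\sigma$ therefore equals $r_\sigma$ plus a fixed linear combination of the $r_\tau$ of larger weight. Inverting this triangular system proves the claim.

*Part 2.* Let $s$ be the hub. Among the active types adjacent to $s$, choose one with the largest number $v$ of non-hub vertices. Number these vertices so that vertex $1$ is adjacent to $s$, and fix a spanning tree $\mathcal T$ on them. For a tuple $u=(u_1,\dots,u_v)$ of distinct elements of $U$, put
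$$Q_0(x;u)=x_{su_1}\prod_{ij\in\mathcal T}x_{u_iu_j}.$$
If $Q_0(x;u)=1$ for a survivor $x$, then $u$ lies in one piece adjacent to $s$. If that piece has an active type, then $u$ lists all its vertices, by the maximality of $v$.

Record the adjacencies of $u_1,\dots,u_v$ to one another and to $S$ as a binary string. Over all survivors, the tuples with $Q_0=1$ in pieces of active type produce between $1$ and $R\,v!$ distinct strings. Each of these strings determines the type. Halving gives a product $Q_1(x;u)$ of at most $\log_2(R\,v!)$ literals that selects exactly one of them. Let $\tau$ be its type, so that $v(\tau)=v$.

On survivors,
$$\sum_uQ_0(x;u)Q_1(x;u)=\sum_\sigma a_\sigma r_\sigma(x),$$
where $a_\sigma$ is the number of accepted tuples in a piece of type $\sigma$. We have $a_\tau>0$, and $a_\sigma=0$ for every other active type. The inactive types contribute a constant. Thus $r_\tau$ is an affine function of the left-hand side. Since $v\le\ell+1\le2^{2t}$, its degree is at most $v+\log_2R+v\log_2v=O(vt)$. ∎

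## References

[1] N. Alon, Y. Caro, I. Krasikov and Y. Roditty. Combinatorial reconstruction problems. *J. Combin. Theory Ser. B*, 47, 1989.

[2] A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 66, 2023.

[3] T. Batu, S. Kannan, S. Khanna and A. McGregor. Reconstructing strings from random traces. *SODA*, 2004.

[4] J. A. Bondy. A graph reconstructor's manual. In *Surveys in Combinatorics*, Cambridge University Press, 1991.

[5] V. Chvátal, V. Rödl, E. Szemerédi and W. T. Trotter. The Ramsey number of a graph with bounded maximum degree. *J. Combin. Theory Ser. B*, 34, 1983.

[6] A. De, M. Saks and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016.

[7] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[8] F. Harary. On the reconstruction of a graph from a collection of subgraphs. In *Theory of Graphs and its Applications*, 1964.

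[9] N. Josephs, W. Li and E. D. Kolaczyk. Network recovery from unlabeled noisy samples. arXiv:2104.14952, 2021.

[10] M. W. Liebeck. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proc. London Math. Soc.*, 47, 1983.

[11] L. Lovász. A note on the line reconstruction problem. *J. Combin. Theory Ser. B*, 13, 1972.

[12] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[13] A. McGregor and R. Sengupta. Graph reconstruction from random subgraphs. *ICALP*, 2022.

[14] A. McGregor and R. Sengupta. Graph reconstruction from noisy random subgraphs. arXiv:2405.04261, 2024.

[15] V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *J. Combin. Theory Ser. B*, 22, 1977.

[16] V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.*, 108, 1992.

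[17] L. Pyber. The edge-reconstruction of Hamiltonian graphs. *J. Graph Theory*, 14, 1990.

[18] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.
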